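\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\tL}{\widetilde{L}}

\title{\textbf{A Short Proof of Acceleration with Compression\\ for Horizontal and Vertical Federated Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression makes each round of distributed training cheaper, and acceleration reduces the number of rounds. Stanko, Karimullin, Beznosikov and Gasnikov combined the two in \texttt{DHPL-Katyusha} and \texttt{DVPL-Katyusha}, for horizontally and vertically partitioned data. We give a shorter proof of their convergence theorem, with the same step sizes, Lyapunov function and contraction factors. We write the main part of the Lyapunov function as one smooth function of the new iterate. Its value at the mean iterate is bounded by a deterministic argument, and its expectation exceeds that value by at most a multiple of the variance. These two estimates replace the usual three lemmas, and they need neither Young's inequality nor a case distinction. We also show that convexity of the local losses, which the original proof uses without listing it, cannot be dropped, and we correct the parameter choice for weak compression.
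\end{abstract}

\section{Introduction}

In federated learning, several workers train one model on data that they do not pool. The partition is called horizontal when the workers hold different samples, and vertical when they hold different features. In both settings the exchange of messages can cost more than the local computation, so the messages are often compressed.

\begin{definition}\label{def:Q}
A random map $Q:\R^d\to\R^d$ is an unbiased compressor with parameter $\omega\ge1$ if $\E Q(u)=u$ and $\E\|Q(u)\|^2\le\omega\|u\|^2$ for all $u$. It has density coefficient $\beta\ge1$ if sending $Q(u)$ costs a fraction $1/\beta$ of sending $u$.
\end{definition}

Stanko et al.~\cite{source} use such compressors inside loopless Katyusha~\cite{khr}. Their main result is a one-step contraction of a Lyapunov function: Theorem~1 of~\cite{source} in the horizontal regime, and Theorem~2 in the vertical one. Its proof has three stages. One bounds the variance of the gradient estimator, deduces an inequality for one accelerated step, and averages over the coin that refreshes the reference point. The first and last stages take a few lines. The work lies in the middle stage, and this is the stage we simplify. Table~\ref{tab} compares it across analyses.

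\begin{table}[ht]
\centering\small
\caption{Routes from the variance bound to the one-step inequality for Katyusha-type methods.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{7cm}|l|}
\hline
\textbf{Reference} & \textbf{Argument} & \textbf{Term linear in the noise}\\
\hline
Hu et al.~\cite{hwl} & Supply-rate lemma and a $6\times6$ matrix inequality & Young's inequality\\
\hline
Lan et al.~\cite{varag} & Three-point inequality at the random iterate, then smoothness and a bound on the error terms & Young's inequality\\
\hline
Kovalev et al.~\cite{khr} & One lemma for each of the two updates, and a third that couples them & Young's inequality\\
\hline
Stanko et al.~\cite{source} & The same three lemmas, one of them split into the cases $\omega>n$ and $\omega\le n$ ($n$ workers) & Young's inequality\\
\hline
This paper & Two estimates, \eqref{eq:noise} and \eqref{eq:mean}, on a single function & Has mean zero\\
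\hline
\end{tabular}
\end{table}

\subsection{Related works}

\textbf{Acceleration with variance reduction.} Katyusha is due to Allen-Zhu~\cite{az}. So is the idea of bounding the variance by a Bregman divergence and cancelling it with momentum towards the reference point. The closest earlier proof is that of Kovalev, Horv\'ath and Richt\'arik~\cite{khr}, who introduced the loopless method and the Lyapunov function used here. Qian, Qu and Richt\'arik~\cite{qqr} take the variance bound as an abstract assumption, for a variant with a different refresh rule. Our corollaries borrow their step size, their choice of $\theta_2$ and their adjustable weight on the reference point, and they give the same order of complexity.

\textbf{Deterministic acceleration.} Our estimate at the mean iterate is the standard argument for accelerated methods in the form of Auslander and Teboulle~\cite{at} and Tseng~\cite{tseng}. Lan, Li and Zhou~\cite{varag} apply that argument at the random iterate and keep the linearization of the objective at the reference point. We keep it in the same way.

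\textbf{Noisy gradients.} Averaging a smoothness inequality so that the linear noise term disappears is routine for stochastic gradient descent. Nitanda~\cite{nitanda} does so for the gradient step of an accelerated method. Comparison with a noise-free iterate appears in~\cite{xz,cdo}, and Aybat et al.~\cite{aybat} bound the effect of additive noise on Lyapunov functions for Nesterov's method. Our tools are therefore known. What we add is their application to the distance term and the objective term together, before any other estimate is made.

\subsection{Our contributions}

$\bullet$ \textbf{A shorter proof.} The proofs in Table~\ref{tab} meet the inner product of the noise with the new iterate. These vectors are correlated, so the proofs save a negative square and spend it in Young's inequality with a tuned weight. We expand around the mean of the new iterate, and this inner product never arises. The argument (Appendix~\ref{app:core}) uses that the update is affine in the gradient estimator. This holds throughout~\cite{source}, but not for the proximal steps that \cite{az,hwl,qqr,varag} also cover.

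$\bullet$ \textbf{Both regimes.} One argument gives Theorems~1 and~2 of~\cite{source} with their exact constants, for all admissible momentum parameters and refresh probabilities.

$\bullet$ \textbf{Two corrections.} The proof of the variance bound in~\cite{source} invokes convexity of each local loss, which is absent from the listed assumptions. We state it, and we show that the method can diverge without it. We also show that the parameters of~\cite[Corollary~1]{source} can miss the accelerated rate when $\omega<n$, and we give parameters that attain it for all $\omega$ and $n$.

\subsection{Technical preliminaries}

\textbf{Notations.} For a differentiable function $\varphi$, let $D_\varphi(u,v)=\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle$. We call $\varphi$ $L$-smooth if $D_\varphi(u,v)\le\frac L2\|u-v\|^2$ for all $u,v$, and $\mu$-strongly convex if $D_\varphi(u,v)\ge\frac\mu2\|u-v\|^2$ for all $u,v$. The minimizer of the objective $f$ is $x^*$. We write $\E_k$ for expectation conditioned on everything before iteration $k$.

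\section{Horizontal Case}

Worker $i$ holds a loss $f_i$, and the $n$ workers solve
\[
\min_{x\in\R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].
\]

\subsection{Description of \texttt{DHPL-Katyusha}}

Fix $p\in(0,1]$ and $\theta_1,\theta_2>0$ with $\theta_3:=1-\theta_1-\theta_2\ge0$. Starting from $y^0=z^0=w^0$, the method performs
\begin{equation}\label{eq:alg}
\begin{aligned}
x^k&=\theta_1z^k+\theta_2w^k+\theta_3y^k, &
z^{k+1}&=\frac{z^k+\gamma\mu x^k-\gamma g^k}{1+\gamma\mu},\\
y^{k+1}&=x^k+\theta_1(z^{k+1}-z^k),\qquad &
w^{k+1}&=\begin{cases}y^k&\text{with probability }p,\\ w^k&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
The gradient estimator is assembled from compressed differences:
\[
g^k=\nabla f(w^k)+\frac1n\sum_{i=1}^nQ_i\big(\nabla f_i(x^k)-\nabla f_i(w^k)\big).
\]
The $Q_i$ satisfy Definition~\ref{def:Q}. They and the coin are drawn independently at every iteration. Uncompressed gradients are sent only at the start and when $w^k$ is refreshed.

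The parameters of~\cite{source} are $\tL=L\omega/n$ and
\begin{equation}\label{eq:par}
\sigma=\frac\mu\tL,\qquad
\eta=\min\Big\{1,\frac\tL L\Big\}\frac{\theta_2}{(1+\theta_2)\theta_1},\qquad
\gamma=\frac\eta\tL .
\end{equation}
In particular $\gamma\mu=\eta\sigma$. We also write $M=\max\{L,\tL\}$.

\subsection{Convergence results}

\begin{assumption}\label{a1}
Every $f_i$ is convex and $L$-smooth.
\end{assumption}

\begin{assumption}\label{a2}
The objective $f$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

The compressors and the convexity of the individual losses enter only through the following bound.

\begin{lemma}\label{lem:var}
Under Assumption~\ref{a1}, the estimator of \texttt{DHPL-Katyusha} satisfies, with $\tL=L\omega/n$,
\begin{equation}\label{eq:var}
\E_kg^k=\nabla f(x^k),\qquad \E_k\|g^k-\nabla f(x^k)\|^2\le2\tL\,D_f(w^k,x^k).
\end{equation}
\end{lemma}

For a weight $\lambda>0$, the Lyapunov function is $\Psi^k=\Z^k+\Y^k+\W^k$, where
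\[
\Z^k=\frac{1+\gamma\mu}{2\gamma}\|z^k-x^*\|^2,\qquad
\Y^k=\frac{f(y^k)-f(x^*)}{\theta_1},\qquad
\W^k=\frac{\lambda\,(f(w^k)-f(x^*))}{p\theta_1}.
\]
With \eqref{eq:par} and $\lambda=\theta_2(1+\theta_1)$, these are exactly the quantities of~\cite{source}. The next lemma is the middle stage of the analysis.

\begin{lemma}\label{lem:core}
Let $f$ be $L$-smooth and $\mu$-strongly convex. Run \eqref{eq:alg} with any estimator satisfying \eqref{eq:var} and any $\gamma>0$ such that
\begin{equation}\label{eq:step}
L\theta_1\gamma\le1,\qquad \tL\theta_1\gamma\,(1+L\theta_1\gamma)\le\theta_2 .
\end{equation}
Then
\[
\E_k\big[\Z^{k+1}+\Y^{k+1}\big]\le\frac{\Z^k}{1+\gamma\mu}+\theta_3\Y^k+\frac{\theta_2}{\theta_1}\big(f(w^k)-f(x^*)\big).
\]
\end{lemma}

Averaging over the coin gives the main theorem.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{th:hor}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\lambda=\theta_2(1+\theta_1)$. Then \texttt{DHPL-Katyusha} with the parameters \eqref{eq:par} satisfies, for every $k\ge0$,
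\begin{equation}\label{eq:main}
\E_k\Psi^{k+1}\le\frac{1}{1+\eta\sigma}\Z^k+\big(1-\theta_1(1-\theta_2)\big)\Y^k+\Big(1-\frac{p\theta_1}{1+\theta_1}\Big)\W^k .
\end{equation}
\end{theorem}

To obtain complexity bounds, we take a number $\Lambda\ge\max\{L,\tL/p\}$ and set
\begin{equation}\label{eq:tune}
\theta_1=\min\Big\{\frac12,\frac1M\sqrt{\frac{2\mu\Lambda}3}\Big\},\qquad
\theta_2=\frac{\tL}{2M},\qquad
\gamma=\frac1{3M\theta_1},\qquad
\lambda=\theta_2+\frac{\theta_1}2 .
\end{equation}

\begin{corollary}\label{cor:hor}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Use \eqref{eq:tune} with $p=1/\beta$ and $\Lambda=\max\{L,\beta\tL\}$. Then $\E\Psi^k\le\varepsilon\Psi^0$ after
\[
k=\mathcal O\bigg(\Big(\sqrt{\frac L\mu}\Big(\sqrt{\frac{\beta\omega}n}+1\Big)+\beta\Big)\log\frac1\varepsilon\bigg)
\]
iterations. In these iterations each worker sends, in expectation, the equivalent of $2k/\beta$ uncompressed vectors.
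\end{corollary}

For $\omega\ge n$ we have $M=\tL$, $\theta_2=1/2$ and $\theta_1=\min\{1/2,\sqrt{2\sigma\beta/3}\}$. The parameters and $\Psi^k$ are then those of~\cite[Corollary~1]{source}. For $\omega<n$ they differ, and Appendix~\ref{app:ex} shows that a change is necessary.

\subsection{RandK and PermK}

Independent RandK compressors, which keep $K$ random coordinates and rescale them by $d/K$, are the case $\omega=\beta=d/K$. PermK compressors~\cite{permk} are correlated. When $n$ divides $d$, the coordinates are split uniformly at random into $n$ equal blocks, and $Q_i$ keeps block $i$ multiplied by $n$. The messages are unbiased and have disjoint supports, and $\E\|Q_i(u)\|^2=n\|u\|^2$. Since variance is at most the second moment,
\begin{equation}\label{eq:perm}
\E\Big\|\frac1n\sum_{i=1}^n\big(Q_i(u_i)-u_i\big)\Big\|^2\le\frac1n\sum_{i=1}^n\|u_i\|^2\qquad\text{for all }u_1,\dots,u_n .
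\end{equation}

\begin{lemma}\label{lem:perm}
Under Assumption~\ref{a1}, any unbiased compressors satisfying \eqref{eq:perm}, independent or not, give \eqref{eq:var} with $\tL=L$.
\end{lemma}

Theorem~\ref{th:hor} and Corollary~\ref{cor:hor} therefore hold for these compressors with $\omega$ replaced by $n$.

\section{Vertical Case}

Now there are $s$ samples $(A_j,b_j)$, and the problem is
\[
\min_{x\in\R^d}\Big[f(x)=\frac1s\sum_{j=1}^sf_j(x)\Big],\qquad f_j(x)=\mathcal L_j(A_j^Tx,b_j).
\]
Each worker holds a block of the coordinates of $x$ and the matching features of every sample.

\subsection{Description of \texttt{DVPL-Katyusha}}

Let $L_j>0$ be a smoothness constant of $f_j$, and put $\bar L=\frac1s\sum_jL_j$ and $p_j=L_j/(s\bar L)$. Using a shared seed, the workers draw $K\le s$ indices $j_1,\dots,j_K$ from the distribution $(p_j)$. As in the variance calculation of~\cite{source}, the draws are independent. The workers exchange their parts of $A_j^Tx^k$ and $A_j^Tw^k$ for these indices. Each can then compute its block of
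\[
g^k=\nabla f(w^k)+\frac1K\sum_{r=1}^K\frac{\nabla f_{j_r}(x^k)-\nabla f_{j_r}(w^k)}{s\,p_{j_r}}
\]
and update its block of the iterates. The full vectors follow \eqref{eq:alg} and \eqref{eq:par} with $\tL=\max\{L,\bar L/K\}$.

\subsection{Convergence results}

\begin{assumption}\label{a3}
Every $f_j$ is convex and $L_j$-smooth, and $f$ is $L$-smooth.
\end{assumption}

\begin{lemma}\label{lem:vert}
Under Assumption~\ref{a3}, the estimator of \texttt{DVPL-Katyusha} satisfies \eqref{eq:var} with $\tL=\max\{L,\bar L/K\}$.
\end{lemma}

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{th:vert}
Let Assumptions~\ref{a2} and~\ref{a3} hold, and let $\lambda=\theta_2(1+\theta_1)$. Then \texttt{DVPL-Katyusha} satisfies \eqref{eq:main} for every $k\ge0$.
\end{theorem}

\begin{corollary}\label{cor:vert}
In Theorem~\ref{th:vert}, take $p=K/s$, $\theta_1=\min\{1/2,\sqrt{2\sigma sK/3}\}$ and $\theta_2=1/2$. Then $\E\Psi^k\le\varepsilon\Psi^0$ after
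\[
k=\mathcal O\bigg(\Big(\sqrt{\frac{s\max\{KL,\bar L\}}{\mu}}+\frac sK\Big)\log\frac1\varepsilon\bigg)
\]
iterations.
\end{corollary}

This contains both cases of~\cite[Corollary~2]{source}. We do not revisit the separate variance estimates given there for compressors acting on the partial inner products.

\appendix
\part*{Supplementary Material}

Throughout, we subtract a constant from $f$ so that $f(x^*)=0$. Within one iteration we write $x,y,z,w,g$ for $x^k,y^k,z^k,w^k,g^k$, and $\Delta_i=\nabla f_i(x)-\nabla f_i(w)$.

\section{Auxiliary Lemma}

\begin{lemma}[{\cite[Theorem~2.1.5]{nesterov}}]\label{lem:coco}
If $\varphi$ is convex and $C$-smooth, then $\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le2C\,D_\varphi(u,v)$ for all $u,v$.
\end{lemma}

\begin{proof}
The function $\psi=D_\varphi(\cdot,v)$ is nonnegative and $C$-smooth, and $\nabla\psi(u)=\nabla\varphi(u)-\nabla\varphi(v)$. Hence $0\le\psi\big(u-\nabla\psi(u)/C\big)\le\psi(u)-\|\nabla\psi(u)\|^2/(2C)$.
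\end{proof}

\section{Horizontal partition}

\subsection{The variance}

\begin{proof}[Proof of Lemmas~\ref{lem:var} and~\ref{lem:perm}]
We have $g-\nabla f(x)=\frac1n\sum_i(Q_i(\Delta_i)-\Delta_i)$, and every summand has conditional mean zero. Independence, Definition~\ref{def:Q} and Lemma~\ref{lem:coco} give
\[
\E_k\|g-\nabla f(x)\|^2\le\frac\omega{n^2}\sum_{i=1}^n\|\Delta_i\|^2\le\frac{2L\omega}{n^2}\sum_{i=1}^nD_{f_i}(w,x)=\frac{2L\omega}nD_f(w,x).
\]
Under \eqref{eq:perm}, the first inequality holds with $\omega=n$ without independence.
\end{proof}

\subsection{The main theorem}\label{app:core}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Put $\alpha=\gamma/(1+\gamma\mu)$ and $\bar z=\E_kz^{k+1}$. Let $\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle$, and define
\[
P(u)=\frac1{\theta_1}f(\theta_1u+\theta_2w+\theta_3y)+\frac1{2\alpha}\|u-x^*\|^2 .
\]
By \eqref{eq:alg}, $\Z^{k+1}+\Y^{k+1}=P(z^{k+1})$.

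\emph{The noise.} The function $P$ is $(L\theta_1+1/\alpha)$-smooth, and $z^{k+1}-\bar z=-\alpha(g-\nabla f(x))$ has conditional mean zero. So \eqref{eq:var}, followed by $\alpha\le\gamma$ and \eqref{eq:step}, gives
\begin{equation}\label{eq:noise}
\E_kP(z^{k+1})-P(\bar z)\le\alpha(1+L\theta_1\alpha)\,\tL\,D_f(w,x)\le\frac{\theta_2}{\theta_1}\big(f(w)-\ell(w)\big).
\end{equation}

\emph{The mean.} The quadratic
\[
m(u)=\ell(u)+\frac\mu2\|u-x\|^2+\frac1{2\gamma}\|u-z\|^2
\]
has Hessian $I/\alpha$, and averaging the update of $z$ shows that $\nabla m(\bar z)=0$. Therefore
\begin{equation}\label{eq:mean}
P(\bar z)-\frac{\theta_2\ell(w)+\theta_3\ell(y)}{\theta_1}
\le m(\bar z)+\frac{\|\bar z-x^*\|^2}{2\alpha}
=m(x^*)\le\frac{\|z-x^*\|^2}{2\gamma}=\frac{\Z^k}{1+\gamma\mu}.
\end{equation}
The first inequality uses $L\theta_1\le1/\gamma$ and the bound $f(v)\le\ell(v)+\frac L2\|v-x\|^2$ at the point $v=\theta_1\bar z+\theta_2w+\theta_3y=x+\theta_1(\bar z-z)$. The second is strong convexity, $\ell(x^*)+\frac\mu2\|x^*-x\|^2\le f(x^*)=0$.

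Add \eqref{eq:noise} and \eqref{eq:mean}. The terms in $\ell(w)$ cancel, and $\ell(y)\le f(y)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hor}]
The average $f$ is $L$-smooth, and Lemma~\ref{lem:var} gives \eqref{eq:var}. By \eqref{eq:par}, $M\theta_1\gamma=\theta_2/(1+\theta_2)$. Hence $L\theta_1\gamma\le\theta_2\le1$ and $\tL\theta_1\gamma(1+\theta_2)\le\theta_2$, which gives \eqref{eq:step}. The coin yields $\E_k\W^{k+1}=(1-p)\W^k+\lambda\Y^k$. Adding this to Lemma~\ref{lem:core}, we obtain for any $\lambda>0$
\begin{equation}\label{eq:lambda}
\E_k\Psi^{k+1}\le\frac{\Z^k}{1+\gamma\mu}+(\theta_3+\lambda)\Y^k+\Big(1-p+\frac{p\theta_2}\lambda\Big)\W^k .
\end{equation}
For $\lambda=\theta_2(1+\theta_1)$ this is \eqref{eq:main}.
\end{proof}

\subsection{The number of iterations}

\begin{proof}[Proof of Corollary~\ref{cor:hor}]
Consider \eqref{eq:tune} for any $p$ and any $\Lambda\ge\max\{L,\tL/p\}$. We have $L\theta_1\gamma\le1/3$ and $\tL\theta_1\gamma(1+L\theta_1\gamma)\le4\tL/(9M)\le\theta_2$. So \eqref{eq:step} holds, and with it \eqref{eq:lambda}. The three coefficients in \eqref{eq:lambda} have the form $1-1/T$, with $T$ equal to
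\[
1+\frac{3M\theta_1}\mu,\qquad\frac2{\theta_1},\qquad\frac1p+\frac{\tL}{pM\theta_1},
\]
respectively. Put $R=\sqrt{3\Lambda/(2\mu)}$ and $N=\max\{2/p,R\}$. Then $3M\theta_1/\mu\le2R$ and $1/\theta_1=\max\{2,MR/\Lambda\}$. Since $\tL\le M\le\Lambda$ and $\tL\le p\Lambda$, both $1/\theta_1$ and $\tL/(pM\theta_1)$ are at most $N$. Thus every $T$ is at most $3N$, and
\begin{equation}\label{eq:rate}
\E\Psi^k\le\Big(1-\frac1{3N}\Big)^k\Psi^0,\qquad N=\max\Big\{\frac2p,\sqrt{\frac{3\Lambda}{2\mu}}\Big\}.
\end{equation}
Now substitute $p=1/\beta$ and $\Lambda=L\max\{1,\beta\omega/n\}$. The expected cost of an iteration is $1/\beta+p=2/\beta$ uncompressed vectors per worker.
\end{proof}

\subsection{Why the two corrections are needed}\label{app:ex}

The proofs above do not depend on the following examples.

\textbf{Nonconvex local losses.} Take $d=1$, $n=2$, $L=1$, $\mu=p=10^{-3}$, $\theta_1=\theta_2=1/2$, and
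\[
f_1(u)=\tfrac12u^2,\qquad f_2(u)=\tfrac12(2\mu-1)u^2,\qquad f(u)=\tfrac12\mu u^2 .
\]
Both local gradients are $1$-Lipschitz. Let $Q_i(u)=\xi_iu$ with independent $\xi_i$ uniform on $\{0,2\}$. Then $\omega=2$, $\tL=1$, and \eqref{eq:par} gives $\gamma=2/3$. Every hypothesis of Theorem~\ref{th:hor} holds except convexity of $f_2$.

Start at $1$, and condition on the event that the first $k$ coins produce no refresh. This event has probability $(1-p)^k$ and is independent of the compressors. Put $e_j=1-z^j$ and $t=\gamma\mu$. For $j<k$ we have $x^j-w^j=-e_j/2$, so \eqref{eq:alg} becomes
\[
(1+t)e_{j+1}=t+(1-\gamma\zeta_j)e_j ,
\]
where the $\zeta_j$ are independent copies of $\frac14\big((\xi_1-1)+(2\mu-1)(\xi_2-1)\big)$. They have mean zero and variance at least $1/16$. Under the conditioning, $e_1=t/(1+t)$, induction gives $\E e_j\ge0$, and so $(1+t)^2\,\E e_{j+1}^2\ge\frac{37}{36}\E e_j^2$. Removing the conditioning,
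\[
\E(z^k-1)^2\ge(1-p)^k\Big(\frac{37}{36(1+t)^2}\Big)^{k-1}\frac{t^2}{(1+t)^2}\longrightarrow\infty,
\]
because $37(1-p)>36(1+t)^2$. But \eqref{eq:main} would imply $\E\Z^k\le\Psi^0$ for all $k$. So the theorem is false if convexity of the $f_i$ is omitted.

\textbf{The original parameters for $\omega<n$.} Take $\omega=\beta=p=1$, $L=1$, $\mu\le1/3$, $n\ge1/\mu$, and $f_i(u)=\frac12(\mu u_1^2+u_2^2)$ on $\R^2$ for all $i$. Then $\sigma=\mu n\ge1$, so \cite[Corollary~1]{source} prescribes $\theta_1=\theta_2=1/2$ and $\gamma=2/3$. Start at $(1,0)$. All iterates stay on the first axis, where $g^k=\mu x^k$, and hence $z^k=(1+2\mu/3)^{-k}z^0$. Since $\Z^0\ge3/4\ge7\mu/4=\Y^0+\W^0$,
\[
\Psi^k\ge\Z^k\ge\tfrac12(1+2\mu/3)^{-2k}\,\Psi^0 .
\]
Reaching $\varepsilon=1/4$ therefore takes $\Omega(L/\mu)$ iterations, whereas the stated bound is $\mathcal O(\sqrt{L/\mu})$.

\section{Vertical partition}

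\begin{proof}[Proof of Lemma~\ref{lem:vert}]
The vector $g-\nabla f(w)$ is the average of $K$ independent copies of $\Delta_j/(sp_j)$, whose mean is $\nabla f(x)-\nabla f(w)$. So $g$ is unbiased. Bounding the variance of each copy by its second moment and applying Lemma~\ref{lem:coco}, we get
\[
\E_k\|g-\nabla f(x)\|^2\le\frac1K\sum_{j=1}^s\frac{\|\Delta_j\|^2}{s^2p_j}\le\frac1K\sum_{j=1}^s\frac{2L_j}{s^2p_j}D_{f_j}(w,x)=\frac{2\bar L}KD_f(w,x)\le2\tL\,D_f(w,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vert} and Corollary~\ref{cor:vert}]
The proofs of \eqref{eq:main} and \eqref{eq:rate} use the estimator only through \eqref{eq:var}, which Lemma~\ref{lem:vert} supplies. This proves the theorem. Here $M=\tL$, so the parameters of the corollary are \eqref{eq:tune} with $\Lambda=sK\tL\ge\max\{L,\tL/p\}$. The corollary now follows from \eqref{eq:rate}.
\end{proof}

\end{document}
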